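\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mx}{\mathbf{x}}
\newcommand{\ms}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\intercal}

\title{\bf The Optimal Noise Floor of Robust Distributed Optimization over Directed Networks Is Exponentially Small, with an Exponent Set by Edge Connectivity}
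\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an average of smooth, strongly convex functions over a directed network with noisy links. Pu's robust Push-Pull method has constant parameters, may be started anywhere, and approaches a noise floor at a linear rate $e^{-k/T}$. We ask how low the floor can be for a given speed. For robust Push-Pull it is at least of order $T^{-2}$ under every tuning. We give a time-invariant gradient tracking method with bounded messages whose floor is $\sigma^2e^{-cT}$, for every zero-mean noise of variance at most $\sigma^2$ and every initial state. We then show that no method with bounded messages and a bounded settling time has a zero floor, and we determine the best exponent within a factor of two. If the links are independent and the method must settle within $\tau$ rounds, the optimal floor lies between $e^{-(1+o(1))\lambda D\tau}$ and $e^{-(1/2-o(1))\lambda D\tau}$. Here $\lambda$ is the edge connectivity of the network and $D=2\operatorname{arsinh}(1/\sigma)/\sqrt{1+\sigma^2}$. The factor of two disappears as $\sigma\to0$.
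\end{abstract}

\section{Introduction}

A group of $n\ge2$ agents, connected by one-way links, has to solve
\begin{equation}\label{problem}
\min_{x\in\R^p}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where only agent $i$ has access to the smooth and strongly convex function $f_i$. With exact communication, gradient tracking methods such as Push-Pull/AB \cite{pushpull,ab} solve \eqref{problem} at a linear rate. With noisy links, their trackers accumulate the noise. Pu \cite{pu} repaired this by tracking cumulative gradients. For the resulting method, R-Push-Pull, the main theorem of \cite{pu} gives a bound of the form
\begin{equation}\label{form}
\bE\|x_{i,k}-x^*\|^2\le \Gamma e^{-k/T}+J .
\end{equation}
We call $T$ the time constant and $J$ the noise floor. The parameters are constant and the initial state is arbitrary, so \eqref{form} also describes recovery from a fault or from a change of the $f_i$, whenever it occurs. Methods with this property are called self-stabilizing or self-healing \cite{dijkstra,ridgley}.

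Later work lowers the floor by slowing the method down. With constant parameters, the method of \cite{shah} needs $\tilde{\mathcal O}(1/\epsilon)$ iterations to reach accuracy $\epsilon$. With decaying weights, one obtains almost sure convergence on directed graphs \cite{wangbasar,wangrow}, a mean-square rate arbitrarily close to $1/k$ on directed graphs \cite{vra}, and the rate $\mathcal O(1/k)$ on undirected graphs \cite{vra2}. These guarantees are sublinear, and decaying weights react more slowly the longer they have run. Exact linear convergence is known for quantization and compression errors, which the sender observes \cite{xiong,michelusi,liao}. Channel noise, which it does not observe, can be overcome by interactive coding when all agents start together from a prescribed state \cite{rs}. To our knowledge, none of this work determines the smallest floor compatible with a given recovery time.

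That is the question of this paper. Several of our tools come from elsewhere. The lower bound adapts the change-of-measure argument of quickest change detection \cite{lorden,lai} to a cut of the network. Max-flow error exponents were studied in \cite{ling} for the one-shot relaying of a message. Two-point laws are known to minimize relative entropy under mean and variance constraints \cite{nishiyama}, and robust tests for moment classes appear in \cite{pandit}. Our links combine comma-free codes \cite{golomb} with hybrid digital-analog transmission \cite{mittal}. Our iteration uses push-sum weights \cite{kempe}, max-consensus, and an average of local gradient steps as in \cite{dave}.

\subsection{Main Contribution}

First, we improve the floor in \eqref{form} exponentially. R-Push-Pull has $J=\Omega(\sigma^2/T^2)$ for fixed $\Gamma$, however it is tuned (Proposition~\ref{prop:rpp}). Our method has $J=\sigma^2e^{-cT}$, with $\Gamma$ independent of $T$ (Theorem~\ref{thm:upper}). Like R-Push-Pull, it is time-invariant, needs no identifiers or initialization, allows correlated noise across links, and converges linearly to $x^*$ when there is no noise. It reaches mean-square accuracy $\epsilon$ in $\mathcal O(\log^2(1/\epsilon))$ rounds.

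Second, we show that this form is the best possible. Every method with bounded messages that settles within $\tau$ rounds has a floor of at least $e^{-(1+o(1))\lambda D\tau}$ (Theorem~\ref{thm:lower}).

Third, for independent links we attain at least half of this exponent on every network, and asymptotically all of it as $\sigma\to0$ (Theorem~\ref{thm:sharp}). Within a factor of two, the optimal exponent therefore does not depend on the condition number, the dimension or the mixing weights.

Our model differs from that of \cite{pu} in two ways. Messages have bounded amplitude, since otherwise any floor could be reached by amplifying them, and accordingly we assume a known bound on the scale of the problem. Also, an agent sees each incoming noisy message, whereas the recursion in \cite{pu} uses only their weighted sums. Our results concern what is achievable: the constants are large and the decoders use exhaustive search.

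\subsection{Notation}

The Euclidean norm is $\|\cdot\|$. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector, or the largest absolute row sum of a matrix. A matrix $\ms\in\R^{n\times p}$ has rows $s_i$, row average $\bar s$, and norm $\|\ms\|_{\max}:=\max_i\|s_i\|$. Maxima of vectors, clipping, and the addition of a scalar to a vector act coordinatewise. We let $\cB$ be the ball of radius $3$ about the origin of $\R^p$, and $\Pi$ the projection onto it. For $\sigma>0$,
\begin{equation}\label{D}
\ell(\sigma):=\ln\frac{\sqrt{1+\sigma^2}+1}{\sqrt{1+\sigma^2}-1}=2\operatorname{arsinh}\frac1\sigma,
\qquad D(\sigma):=\frac{\ell(\sigma)}{\sqrt{1+\sigma^2}} .
\end{equation}
Thus $D(\sigma)\sim2/\sigma^2$ as $\sigma\to\infty$, and $D(\sigma)\sim2\ln(1/\sigma)$ as $\sigma\to0$.

\subsection{Organization}

Section~\ref{sec:problem} gives the model and Section~\ref{sec:method} the method. The three theorems are in Section~\ref{sec:analysis}. Section~\ref{sec:example} evaluates the exponents, and Section~\ref{sec:conclusions} lists what remains open. The longer proofs are in the Appendix.

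\section{Problem Formulation}\label{sec:problem}

\begin{assumption}\label{asp:f}
Every $f_i$ is $\mu$-strongly convex and $L$-smooth. The solution of \eqref{problem} satisfies $\|x^*\|\le1$ and $\|\nabla f_i(x^*)\|\le L$ for all $i$.
\end{assumption}

Any known bound on $\|x^*\|$ and $\|\nabla f_i(x^*)\|/L$ reduces to this one by rescaling. We write $\kappa:=L/\mu$.

A nonnegative matrix $\mathbf M$ defines a graph $\mathcal G_{\mathbf M}$ with an edge from $j$ to $i$ when $M_{ij}>0$. Our condition on the network is that of \cite{pu}.

\begin{assumption}\label{asp:net}
The nonnegative matrices $\mR,\mC$ have positive diagonals and satisfy $\mR\one=\one$ and $\one^\T\mC=\one^\T$. Some node is the root of a spanning tree in both $\mathcal G_\mR$ and $\mathcal G_{\mC^\T}$.
\end{assumption}

It is standard that $\mC^k\to v\one^\T/n$ for a nonnegative vector $v$ with $\mC v=v$ (see \cite{pushpull}). Apart from loops, the edges of $\mathcal G_\mR$ are the \emph{pull links} and those of $\mathcal G_\mC$ the \emph{push links}. An edge of both graphs gives two links. Every agent reaches the common root by push links and is reached from it by pull links. Hence the network is strongly connected, and its \emph{edge connectivity}
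\[
\lambda:=\min_{\emptyset\ne S\subsetneq\{1,\dots,n\}}\#\{\text{links entering }S\}
\]
is at least $1$.

In round $k=0,1,\dots$, each link $e$ carries a message from the unit ball of $\R^p$. The receiver observes the message plus a noise $\nu_{e,k}$. Let $(\cF_k)$ be a filtration such that $\cF_k$ contains the whole history up to and including the messages of round $k$.

\begin{assumption}\label{asp:noise}
For all $e$ and $k$, $\bE[\nu_{e,k}\mid\cF_k]=0$ and $\bE[\nu_{e,k}\nu_{e,k}^\T\mid\cF_k]\preceq\sigma^2\mI$.
\end{assumption}

This covers zero-mean noise that is independent over time, as in \cite{pu}, and unbiased random rounding. We say that the \emph{links are independent} if the noises of round $k$ are conditionally independent given $\cF_k$.

A \emph{method} gives each agent a state space and fixed rules that produce its messages, its output and its next state. The rules may use $f_i$, the current state and the received values. The output of agent $i$ at the start of round $k$ is $x_{i,k}$. Fix a tolerance $\delta\in(0,1/(2n^2)]$.

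\begin{definition}\label{def:floor}
Consider all objectives satisfying Assumption~\ref{asp:f}, all noises with independent links satisfying Assumption~\ref{asp:noise}, all initial states and all agents $i$. A method \emph{settles in $\tau$ rounds} if always $\bE\|x_{i,k}-x^*\|^2\le\delta$ for $k\ge\tau$. Its \emph{floor} is the supremum of $\limsup_k\bE\|x_{i,k}-x^*\|^2$. We let $J^*(\tau)$ be the infimum of the floors of the methods that settle in $\tau$ rounds.
\end{definition}

A method that satisfies \eqref{form} from every state, with $J\le\delta/2$, settles in $\lceil T\ln(2\Gamma/\delta)\rceil$ rounds.

\section{A Coded Gradient Tracking Method}\label{sec:method}

Choose an integer $\bar\sigma\ge\max\{1,\sigma\}$ and an integer $K\ge1$ with
\begin{equation}\label{K}
\|\mC^K(\mI-\one\one^\T/n)\|_\infty\le\epsilon_0:=\frac1{30n\kappa\sqrt p}.
\end{equation}
The only tuning parameter is an integer $m\ge1$. The other constants are
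\begin{equation}\label{constants}
\begin{gathered}
Q:=K+n,\qquad d:=Q(p+1),\qquad G:=72Qn^4\sqrt p,\qquad \beta:=\frac1{36\kappa QG^2},\\
M:=12\bar\sigma^2,\qquad F:=200Mdm,\qquad T_1:=\frac{400\kappa Md}{\beta},\qquad \Gamma:=\Big(\frac{200nG}{\beta}\Big)^2 .
\end{gathered}
\end{equation}
Our methods use only the first coordinate of a message. We therefore treat their messages as symbols in $[-1,1]$ and their noises as scalars.

Given a set of codewords of length $F$, a \emph{pattern} consists of the last $F-o$ symbols of a codeword followed by the first $o$ symbols of a codeword, where $0\le o<F$. By Lemma~\ref{lem:code} in the Appendix, with $q=2$ and $\epsilon=1/4$, there are codewords $c(z)\in\{\pm1\}^F$, indexed by $z\in\{0,\dots,2^m-1\}^d$, with the following property. The inner product of $c(z)$ with a pattern is at most $F/4$, unless the pattern is $c(z)$ with $o=0$.

To \emph{encode} $g\in[0,7n]^d$, split $2^mg/(8n)=z+\phi$ into its integer and fractional parts. The \emph{frame} of $g$ is $c(z)$ with its first $d$ symbols replaced by $\phi$.

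To \emph{decode}, the receiver keeps the vector $y$ of its last $F$ receptions, each clipped to $[-M-1,M+1]$. If exactly one $z$ has $\langle c(z),y\rangle\ge5F/8$, it sets its estimate to $\hat g:=8n2^{-m}(z+\hat\phi)$, where $\hat\phi$ is $(y_1,\dots,y_d)$ clipped to $[0,1]$. Otherwise it keeps its old estimate. We view $g$ and $\hat g$ as lists of $Q$ vectors in $\R^{p+1}$, with superscripts $0,\dots,Q-1$.

\medskip
\noindent\rule{\textwidth}{0.5pt}

\noindent\textbf{Algorithm 1: Coded Gradient Tracking (one round at agent $i$)}

\noindent The state consists of $s_i\in\cB$, $x_i\in[-4,7n]^p$, a counter modulo $F$, a frame for each outgoing link, and $y_e,\hat g_e$ for each incoming link $e$. All initial values are arbitrary.
\begin{enumerate}
\item On each outgoing link, send the symbol of the frame to which the counter points.
\item On each incoming link, receive and decode.
\item Advance the counter. If it returns to the first position, perform the following \emph{update}. Set $h^0:=(s_i+4,\,1)\in\R^{p+1}$ and, clipping each result to $[0,7n]$,
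\[
h^l:=\begin{cases}
C_{ii}h^{l-1}+\sum_{\text{push links }e\text{ into }i}\hat g_e^{\,l-1},&1\le l\le K,\\[2pt]
\max\{h^{l-1},\ \max_{\text{links }e\text{ into }i}\hat g_e^{\,l-1}\},&K<l\le Q.
\end{cases}
\]
Write $h^K=(a,b)$ and $h^Q=(a',b')$ with $b,b'\in\R$, and set
\begin{equation}\label{update}
x_i\leftarrow\frac{a'}{\max\{1,b'\}}-4,\quad
\hat s_i:=\Pi\Big[a-b(x_i+4)+x_i-\frac{\nabla f_i(x_i)}{L}\Big],\quad
s_i\leftarrow(1-\beta)s_i+\beta\hat s_i .
\end{equation}
Encode a new frame for each outgoing link. For $l<K$, take $g^l=C_{ji}h^l$ on a push link to $j$ and $g^l=0$ on a pull link. For $l\ge K$, take $g^l=h^l$.
\end{enumerate}
\noindent\rule{\textwidth}{0.5pt}

\subsection{Algorithm Development}

We first check that retuning R-Push-Pull would not suffice. With $\alpha>0$ and $\gamma,\eta\in(0,1]$, its recursion is
\begin{align*}
\ms_{k+1}&=((1-\gamma)\mI+\gamma\mC)\ms_k+\gamma\boldsymbol\epsilon_k+\nabla\mathbf f(\mx_k),\\
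\mx_{k+1}&=((1-\eta)\mI+\eta\mR)\mx_k+\eta\boldsymbol\xi_k-\alpha(\ms_{k+1}-\ms_k).
\end{align*}
Here $\nabla\mathbf f(\mx)$ has rows $\nabla f_i(x_i)$. Row $i$ of $\boldsymbol\epsilon_k$ sums the noises on the push links into $i$, and row $i$ of $\boldsymbol\xi_k$ sums those on the pull links with weights $R_{ij}$.

\begin{proposition}\label{prop:rpp}
Let $f_i(x)=\mu\|x\|^2/2$ for all $i$, and let $T\ge1$. Suppose the noise-free iterates of R-Push-Pull with $\ms_0=0$ satisfy $\|\mx_k\|_{\rm F}^2\le\Gamma' e^{-k/T}\|\mx_0\|_{\rm F}^2$ for all $\mx_0$ and $k$. Then, under i.i.d.\ $\mathcal N(0,\sigma^2\mI)$ link noise, for every pull link from $j$ to $i$ and every $k\ge1$,
\[
\bE\|x_{i,k}-x^*\|^2\ge\frac{R_{ij}^2\,\sigma^2}{9\Gamma'\|\mR-\mI\|_2^2\,T^2}.
\]
\end{proposition}

\begin{proof}
Without noise, $\mx_k+\alpha\ms_k=\mx_0+\eta(\mR-\mI)\sum_{r<k}\mx_r$. Since the $\mx_r$ are absolutely summable, $\ms_k$ converges to a matrix whose columns are multiples of $v$. Take $\mx_0$ of unit norm with columns orthogonal to $v$. Letting $k\to\infty$ gives $1\le\eta\|\mR-\mI\|_2\sqrt{\Gamma'}\cdot3T$. With noise, $x_{i,k}$ is the sum of $\eta R_{ij}\nu_{e,k-1}$ and a vector independent of it. Its variance is therefore at least $\eta^2R_{ij}^2\sigma^2$.
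\end{proof}

R-Push-Pull spends a large time constant on averaging the noise. Algorithm~1 spends it on error correction, which raises two difficulties. A decoding error can produce an arbitrary value, so the iteration has to contract on a bounded set. In addition, the counters of different agents are not aligned, so messages arrive with unequal delays. We meet the first difficulty by reading $x_i$ off the tracker through a maximum, on which the agents agree exactly after $n$ stages. The damping $\beta$ handles the second.

\section{Convergence Analysis}\label{sec:analysis}

We first analyze the update with exact, instantaneous links. We then bound the error of Algorithm~1 along every noise sequence and take expectations. Finally, we turn to the optimal exponent.

\subsection{Preliminary Analysis}

Let $w:=\mC^K\one$ and $w_{\max}:=\max_iw_i\in[1,n]$. The map $\mathcal T_i(x):=x-\nabla f_i(x)/L$ is $(1-1/\kappa)$-Lipschitz. For $\ms\in\cB^n$, let $H_i^l(\ms)$ be the value of $h^l$ at agent $i$ when the links are exact and instantaneous. The entries of $H_i^0$ lie in $[1,7]$ and $\mC$ is column-stochastic, so no clipping occurs. In this case $x_i$ and $\hat s_i$ in \eqref{update} equal
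\[
X(\ms):=\frac{\max_j[(\mC^K\ms)_j+4w_j]}{w_{\max}}-4,\qquad
\Phi_i(\ms):=\Pi\big[(\mC^K\ms)_i-w_iX(\ms)+\mathcal T_i(X(\ms))\big].
\]
When the projections are inactive,
\begin{equation}\label{tracking}
\sum_i\Phi_i(\ms)=\sum_is_i-\frac1L\sum_i\nabla f_i(X(\ms)).
\end{equation}
So $\ms$ accumulates gradients, as it does in \cite{pu}.

\begin{lemma}\label{lem:contraction}
Under Assumptions~\ref{asp:f} and~\ref{asp:net}, $\Phi$ is a contraction of $(\cB^n,\|\cdot\|_{\max})$ with factor $1-1/(2\kappa)$. Its fixed point $\ms^*$ satisfies $X(\ms^*)=x^*$.
\end{lemma}

\begin{proof}
Let $\mE:=\mC^K-w\one^\T/n$, so that $\|\mE\|_\infty\le\epsilon_0$ by \eqref{K}. Then
\[
\Delta(\ms):=X(\ms)-\bar s=\frac1{w_{\max}}\max_j\big[(w_j-w_{\max})(\bar s+4)+(\mE\ms)_j\big].
\]
In each coordinate, $\bar s+4\ge1$ and $|(\mE\ms)_j|\le3\epsilon_0$. So the maximum lies in $[-3\epsilon_0,3\epsilon_0]$, and indices with $w_j<w_{\max}-6\epsilon_0$ never attain it. Each remaining term is $7\epsilon_0$-Lipschitz. Hence $\|\Delta\|\le3\epsilon_0\sqrt p$, and $\Delta$ is $7\epsilon_0\sqrt p$-Lipschitz. Since
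\[
\Phi_i(\ms)=\Pi\big[(\mE\ms)_i-w_i\Delta(\ms)+\mathcal T_i(\bar s+\Delta(\ms))\big],
\]
the Lipschitz constant of $\Phi$ is at most $1-1/\kappa+15n\epsilon_0\sqrt p=1-1/(2\kappa)$.

The point $\ms'$ with rows $\mathcal T_i(x^*)$ has $\|\ms'\|_{\max}\le2$ and row average $x^*$. Thus $\|\Phi(\ms')-\ms'\|_{\max}\le9n\epsilon_0\sqrt p=0.3/\kappa$, and so $\|\ms^*-\ms'\|_{\max}\le0.6$. Every $s_i^*$ is therefore interior to $\cB$, and the projections are inactive at $\ms^*$. Now \eqref{tracking} gives $\nabla f(X(\ms^*))=0$.
\end{proof}

Let $Y_{e,r}$ be the clipped reception on link $e$ in round $r$ minus the corresponding symbol sent. A \emph{fault} occurs in round $r\ge F-1$ if
\[
\Big|\sum_{l=1}^Fc_l\,Y_{e,r-F+l}\Big|\ge F/3\quad\text{for some link $e$ and some codeword $c$.}
\]
Let $\chi_r$ be the indicator of a fault in round $r$, and let $\omega_r:=\max_e\min\{1,|\nu_{e,r}|\}$. Three supporting lemmas are collected in Appendix~\ref{app:lemmas}.

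\subsection{Main Results}

The key estimate uses no assumption on the noise.

\begin{lemma}\label{lem:pathwise}
Let Assumptions~\ref{asp:f} and~\ref{asp:net} hold, and let $T_m:=mT_1=2\kappa F/\beta$. For every initial state and every noise sequence, Algorithm~1 satisfies
\begin{equation}\label{pathwise}
\|x_{i,k}-x^*\|^2\le\Gamma\Big(e^{-k/T_m}+\sum_{r=0}^{k+2F}e^{-(k-r)/T_m}\big(\chi_r+4^{-m}\omega_r^2\big)\Big).
\end{equation}
This remains true if some of the links delay all their symbols by one round.
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app:pathwise}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{asp:f}--\ref{asp:noise} hold, with $\Gamma$ and $T_1$ as in \eqref{constants}. There is $T_0=\mathcal O(T_1\ln(\Gamma T_1))$ such that, for every $T\ge T_0$, Algorithm~1 with $m=\lfloor T/T_1\rfloor$ satisfies
\[
\bE\|x_{i,k}-x^*\|^2\le\Gamma e^{-k/T}+\sigma^2e^{-T/T_1}
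\]
for every initial state, every agent $i$ and every $k\ge0$.
\end{theorem}

\begin{proof}
There are fewer than $2n^2$ links. Hence $\bE\omega_r^2\le2n^2\sigma^2$, and Lemma~\ref{lem:fault} gives $\bE\chi_r\le2n^2F\sigma^24^{-m}$. Since $2F\le T_m$, the weights in the sum in \eqref{pathwise} add up to at most $e(T_m+1)\le6T_m$. Taking expectations,
\[
\bE\|x_{i,k}-x^*\|^2\le\Gamma e^{-k/T_m}+12n^2\Gamma T_1^2m^24^{-m}\sigma^2 .
\]
Once $m$ exceeds an absolute constant times $\ln(\Gamma T_1)$, the last term is at most $\sigma^2e^{-m-1}$. It remains to use $T_m\le T$ and $m+1\ge T/T_1$.
\end{proof}

The constants $\Gamma$, $T_1$ and $T_0$ are polynomially bounded in $n,p,\kappa,K,\bar\sigma$. The links need not be independent, and $\sigma=0$ gives linear convergence to $x^*$. The next theorem shows that, for fixed $\Gamma$ and $\sigma>0$, the floor cannot decay faster than exponentially in $T$.

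\begin{theorem}\label{thm:lower}
Let Assumption~\ref{asp:net} hold and let $\sigma>0$. Every method that settles in $\tau$ rounds, even a randomized one that knows the network, has a floor of at least
\begin{equation}\label{lower}
\frac1{4n^2}\exp\Big(-\lambda D(\sigma)\tau-2\ell(\sigma)\sqrt{\lambda\tau}\Big).
\end{equation}
If Definition~\ref{def:floor} is restricted to i.i.d.\ $\mathcal N(0,\sigma^2\mI)$ noise, the same holds with $2/\sigma^2$ and $2/\sigma$ in place of $D(\sigma)$ and $\ell(\sigma)$.
\end{theorem}

\begin{proof}
Let $S$ be a nonempty proper set of agents entered by exactly $\lambda$ links. Define two instances, $+$ and $-$, by $f_i(x)=\mu\|x\|^2/2$ for $i\in S$ and $f_j^\pm(x)=\mu\|x\mp e_1\|^2/2$ for $j\notin S$, where $e_1$ is the first unit vector. Both satisfy Assumption~\ref{asp:f}. Their solutions are $\pm(1-|S|/n)e_1$, of norm at least $1/n$.

We run the method on instance $+$ and generate the noise with the help of a simulation. Each agent outside $S$ has a \emph{shadow} that uses $f_j^-$. At every multiple of $\tau$, the shadows copy the states of the real agents. They receive the messages of $S$ and of the other shadows.

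All links are noiseless except those entering $S$. On such a link, let $y^+$ be the real message and $y^-$ the shadow's message. With $a:=\sqrt{1+\sigma^2}$, the receiver gets
\[
\frac{y^++y^-}2+a\,\zeta\,\frac{y^--y^+}2,
\]
where $\zeta\in\{\pm1\}$ is a fresh independent coin. If $\bE\zeta=-1/a$, the reception has mean $y^+$. If $\bE\zeta=1/a$, it has mean $y^-$. In both cases its variance is $(a^2-1)\|y^--y^+\|^2/4\le\sigma^2$.

Let $\bP_+$ be the law in which all coins have mean $-1/a$. It describes a run on instance $+$ with admissible noise. Fix a multiple $k_0$ of $\tau$. Let $\bP_-$ be the law in which the $\lambda\tau$ coins of rounds $k_0,\dots,k_0+\tau-1$ have mean $1/a$ instead. During these rounds, under $\bP_-$, the set $S$ and the shadows perform a run on instance $-$ with admissible noise.

Fix $i\in S$, and let $\mathcal A$ be the event $\langle e_1,x_{i,k_0+\tau}\rangle\le0$. Since the method settles, Markov's inequality gives $\bP_-(\mathcal A)\ge1-n^2\delta\ge1/2$. The log-likelihood ratio is $\Lambda:=\ln(d\bP_-/d\bP_+)=\ell\sum\zeta$, where the sum is over those $\lambda\tau$ coins. Under $\bP_-$ it has mean $\lambda\tau D$ and variance at most $\lambda\tau\ell^2$. Put $\Lambda_0:=\lambda\tau D+2\ell\sqrt{\lambda\tau}$. Chebyshev's inequality gives $\bP_-(\Lambda>\Lambda_0)\le1/4$, so
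\[
\bP_+(\mathcal A)\ge e^{-\Lambda_0}\,\bP_-(\mathcal A\cap\{\Lambda\le\Lambda_0\})\ge e^{-\Lambda_0}/4 .
\]
On $\mathcal A$, the squared error for instance $+$ is at least $1/n^2$. The law $\bP_+$ does not depend on $k_0$, so \eqref{lower} follows.

In the Gaussian case, give all other links i.i.d.\ Gaussian noise. Draw the receptions on links entering $S$ from $\mathcal N(y^+,\sigma^2\mI)$, except that $\bP_-$ uses $\mathcal N(y^-,\sigma^2\mI)$ during the $\tau$ chosen rounds. Under $\bP_-$, $\Lambda$ is the sum of $\sum\|y^--y^+\|^2/(2\sigma^2)\le2\lambda\tau/\sigma^2$ and a martingale of variance at most $4\lambda\tau/\sigma^2$. The rest is unchanged.
\end{proof}

The proof uses settling only after a change of the objectives, from states that the method reaches by itself. It also applies to time-varying rules, if they must settle in $\tau$ rounds from every starting round. If correlated links are allowed, one coin per round can serve the whole cut, and \eqref{lower} holds with $\lambda$ replaced by $1$. The factor $\lambda$ in the next theorem thus relies on the independence in Definition~\ref{def:floor}.

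\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{asp:net} hold and let $\sigma>0$. For every integer $q\ge2$,
\begin{equation}\label{sharp}
\lambda\Big(1-\frac1q\Big)D\big((q-1)\sigma\big)
\le\liminf_{\tau\to\infty}\frac{\ln(1/J^*(\tau))}{\tau}
\le\limsup_{\tau\to\infty}\frac{\ln(1/J^*(\tau))}{\tau}
\le\lambda D(\sigma).
\end{equation}
\end{theorem}

\begin{proof}
The last inequality follows from Theorem~\ref{thm:lower}. The first is proved in Appendix~\ref{app:sharp}.
\end{proof}

For $q=2$, the two ends of \eqref{sharp} differ by a factor of exactly two. For fixed $q$, their ratio tends to $1-1/q$ as $\sigma\to0$. Hence both limits in \eqref{sharp} equal $(2+o(1))\lambda\ln(1/\sigma)$ for small noise.

The method behind Theorem~\ref{thm:sharp} keeps a coarse estimate of $x^*$, which it changes only on sustained evidence from $\lambda$ disjoint paths, and refines it with Algorithm~1. It is deterministic and time-invariant. Unlike Algorithm~1, it uses knowledge of the graph, and we claim no polynomial bound on how large $\tau$ must be.

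\section{Numerical Example}\label{sec:example}

The table evaluates the two ends of \eqref{sharp}, divided by $\lambda$. The entries come from \eqref{D}, not from a simulation. The middle row is the noise level of the experiment in \cite{pu}.
\begin{center}
\begin{tabular}{c|c|c}
$\sigma$ & attained exponent & upper limit\\\hline
$1$ & $0.62$ \ ($q=2$) & $1.25$\\
$0.1$ & $3.02$ \ ($q=3$) & $5.97$\\
$0.001$ & $9.98$ \ ($q=6$) & $15.21$
\end{tabular}
\end{center}
A star whose leaves pull from and push to the center has $\lambda=1$. If $\mathcal G_\mR=\mathcal G_\mC$, a directed ring has $\lambda=2$ and a complete graph has $\lambda=2(n-1)$.

\section{Conclusions}\label{sec:conclusions}

A method that must recover from any state in bounded time has a positive noise floor. This floor can be made exponentially small in the recovery time, whereas that of R-Push-Pull is at best polynomially small. For independent links, the optimal exponent is $\lambda D(\sigma)$ within a factor of two, and asymptotically exactly so for small noise. We have not closed the factor of two at a fixed noise level. It also remains open whether the exponent of Theorem~\ref{thm:sharp} can be attained with efficient decoding and without knowledge of the graph.

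\section{Appendix}

\subsection{Supporting Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:code}
Let $q\ge2$, $\epsilon\in(0,1)$ and $W^3Fe^{-\epsilon^2F/8}<1$. Over an alphabet of $q$ symbols there are $W$ codewords of length $F$ such that each codeword $c$ differs from each pattern in at least $(1-\epsilon)(1-1/q)F$ positions, unless the pattern is $c$ with offset $o=0$.
\end{lemma}

\begin{proof}
Choose all symbols independently and uniformly. Fix a codeword index and a pattern other than the excluded one. The number of differing positions is a sum of $F$ indicators. Each compares two distinct random symbols, so the mean is $(1-1/q)F$. Each symbol enters at most two indicators, so the squared bounded-difference constants sum to at most $4F$. By McDiarmid's inequality \cite{mcdiarmid}, a shortfall of $\epsilon(1-1/q)F\ge\epsilon F/2$ has probability at most $\exp(-2(\epsilon F/2)^2/(4F))=e^{-\epsilon^2F/8}$. There are at most $W^3F$ pairs to consider.
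\end{proof}

For Algorithm~1 the hypothesis holds with $W=2^{dm}$ and $\epsilon=1/4$, because $F\ge2400dm$.

\begin{lemma}\label{lem:fault}
Under Assumption~\ref{asp:noise}, a given link causes a fault in a given round with probability at most $F\sigma^24^{-m}$.
\end{lemma}

\begin{proof}
We have $|Y|\le\min\{|\nu|,2M\}$ and $|Y-\nu|\le|\nu|\,1_{\{|\nu|>M\}}\le\nu^2/M$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get $\bE[e^{\pm Y_{e,r}/(2M)}\mid\cF_r]\le e^{\sigma^2/M^2}$. Let $Z$ be the sum in the definition of a fault, for a fixed codeword. Then $\bE\cosh(Z/(2M))\le e^{F\sigma^2/M^2}$. Since $\sigma^2\le M/12$, Markov's inequality gives
\[
\bP(|Z|\ge F/3)\le\frac{e^{F\sigma^2/M^2}-1}{\cosh(F/(6M))-1}
\le\frac{(F\sigma^2/M^2)\,e^{F/(12M)}}{e^{F/(6M)}/4}\le F\sigma^2e^{-16dm}.
\]
Now sum over the $2^{dm}$ codewords.
\end{proof}

\begin{lemma}\label{lem:test}
For each $\sigma>0$ there is a function $\psi_\sigma:\R\to\R$, bounded below and of logarithmic growth, such that every random variable $Z$ with variance at most $\sigma^2$ satisfies
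\[
\bE Z=1\ \Longrightarrow\ \bE\psi_\sigma(Z)\ge D(\sigma),\qquad
\bE Z=-1\ \Longrightarrow\ \bE e^{\psi_\sigma(Z)}\le1 .
\]
\end{lemma}

\begin{proof}
Let $a=\sqrt{1+\sigma^2}$ and $\ell=\ell(\sigma)$, so that $\tanh(\ell/2)=1/a$. Put $u_1:=\cosh\ell-\ell/\sinh\ell>0$ and $u_2:=\ell\coth\ell-1>0$, and define
\[
P_1(z):=\cosh\ell+z\sinh\ell+\tfrac{u_1}2(z^2-1),\qquad P_2(z):=\ell z-\tfrac{u_2}2(z^2-1).
\]
The discriminant of $P_1$ is $(\ell/\sinh\ell)^2-1<0$, so $P_1$ is bounded away from zero. Set $\psi_\sigma(y):=\ln P_1(y/a)$.

We claim that $\ln P_1\ge P_2$. Direct computation gives $P_1(\pm1)=e^{\pm\ell}$, $P_2(\pm1)=\pm\ell$ and
\[
P_1'(\pm1)=\pm(e^{\pm\ell}-\ell/\sinh\ell)=e^{\pm\ell}P_2'(\pm1).
\]
So $h:=\ln P_1-P_2$ and $h'$ vanish at $\pm1$. By Rolle's theorem, $h'$ has a third zero in $(-1,1)$. As $P_1h'$ is a cubic with positive leading coefficient, $\pm1$ are the global minimizers of $h$. This proves the claim.

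In both cases of the lemma, $\bE(Z/a)^2\le1$. If $\bE Z=1$, then $\bE\psi_\sigma(Z)\ge\bE P_2(Z/a)\ge\ell/a=D(\sigma)$. If $\bE Z=-1$, then $\bE P_1(Z/a)\le\cosh\ell-\tanh(\ell/2)\sinh\ell=1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pathwise}}\label{app:pathwise}

Write $T=T_m$. The output error is always at most $7n\sqrt p+1\le G$. Suppose first that there is no fault up to round $k+2F$. We prove \eqref{pathwise} with $\Gamma/e$ in place of $\Gamma$. This is trivial for $k<F$, so let $k\ge F$. All frames considered below are received by round $k+2F$.

\subsubsection*{The links}
Agent $j$ performs its update number $t=0,1,\dots$ at the end of round $o_j+tF$, where $0\le o_j<F$. It sends frame $t$ in the next $F$ rounds. Let $s_{j,t}$ be the tracker that enters this update, and let $h^l_{j,t}$, $\hat s_{j,t}$, $x_j^{(t)}$ be the values computed in it.

Once frame $0$ has arrived, the symbols underlying a receiver's window form a pattern with $d$ entries altered. If the window is exactly a frame, its inner product with that frame's codeword exceeds $F-2d-F/3>5F/8$. Every other inner product with a codeword is below $F/4+2d+F/3<5F/8$. So each frame is decoded when it ends, and nothing else is decoded.

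Let $\tilde\omega_t$ be the largest $\omega_r$ over the rounds in which a frame with index $t$ is being received. These frames are decoded with an entrywise error of at most $\varsigma_t:=8n2^{-m}\tilde\omega_t$. With or without the delay of one round, an update with index $t\ge2$ uses frame $t-1$ or $t-2$ of each in-neighbor.

\subsubsection*{The stages}
Let $t\ge2Q$ and $\ms'\in\cB^n$. Put
\[
\Delta:=\max_{t-2Q\le t'\le t}\|\ms_{t'}-\ms'\|_{\max},\qquad \varsigma:=\max_{t-2Q\le t'\le t}\varsigma_{t'} .
\]
We claim that
\begin{equation}\label{window}
\|\hat\ms_t-\Phi(\ms')\|_{\max}\le G(\Delta+\varsigma),\qquad \|x_i^{(t)}-X(\ms')\|\le G(\Delta+\varsigma).
\end{equation}
Let $E_i^l$ be the maximum of $\|h^l_{i,t'}-H_i^l(\ms')\|_\infty$ over $t-2(Q-l)\le t'\le t$. Then $E_i^0\le\Delta$, and clipping does not increase these errors. For $l\le K$ we have $E_i^l\le\sum_jC_{ij}E_j^{l-1}+n\varsigma$, hence $\sum_iE_i^l\le\sum_iE_i^{l-1}+n^2\varsigma$. For $l>K$ we have $E_i^l\le\max_jE_j^{l-1}+\varsigma$. Therefore every $E_i^l$ is at most $E:=n\Delta+Qn^2\varsigma$.

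Now perturb the entries of $(a,b,a',b')$ in \eqref{update} by at most $E$ within $[0,7n]$. Each coordinate of $x_i$ changes by at most $8nE$, and each coordinate of $a-b(x_i+4)$ by at most $64n^2E$. Since $\mathcal T_i$ and $\Pi$ are nonexpansive, $\hat s_i$ changes by at most $72n^2\sqrt p\,E$. This proves \eqref{window}.

\subsubsection*{The contraction}
Let $\rho:=1-\beta/(4\kappa)$ and
\[
B_t:=\frac{16n}\beta\Big(\rho^t+2^{-m}\max_{t'\le t}\rho^{t-t'}\tilde\omega_{t'}\Big).
\]
Then $B_{t+1}\ge\rho B_t$, $\rho^{4Q}\ge1/2$ and $\varsigma_t\le\beta B_t/2$. We show by induction that $\|\ms_t-\ms^*\|_{\max}\le B_t$. For $t\le4Q$ this holds because $B_t\ge6$.

Let $t\ge4Q$, and assume the claim up to $t$. For $t-4Q\le t'\le t$ we have $\|\ms_{t'}-\ms^*\|_{\max}\le2B_t$ and $\varsigma_{t'}\le\beta B_t$. Apply \eqref{window} with $\ms'=\ms^*$ at each index $t'\in[t-2Q,t]$. By Lemma~\ref{lem:contraction},
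\begin{equation}\label{output}
\|\hat\ms_{t'}-\ms^*\|_{\max}\le3GB_t,\qquad\|x_i^{(t')}-x^*\|\le3GB_t .
\end{equation}
Hence $\|\ms_{t'+1}-\ms_{t'}\|_{\max}\le4G\beta B_t$ for these $t'$. A second use of \eqref{window}, with $\ms'=\ms_t$, gives
\[
\|\hat\ms_t-\Phi(\ms_t)\|_{\max}\le G(8QG+1)\beta B_t\le\frac{B_t}{4\kappa}.
\]
Consequently,
\[
\|\ms_{t+1}-\ms^*\|_{\max}\le\Big(1-\frac\beta{2\kappa}\Big)B_t+\frac{\beta B_t}{4\kappa}=\rho B_t\le B_{t+1},
\]
which completes the induction. By \eqref{output}, $\|x_i^{(t)}-x^*\|\le3GB_t$ for $t\ge4Q$. For smaller $t$ this bound is trivial.

\subsubsection*{From updates to rounds}
We have $x_{i,k}=x_i^{(t)}$ for some $t$ with $tF<k\le(t+2)F$. Frames with index $t'\le t$ are received in rounds $r$ with $t'F\le r\le k+2F$. Since $\rho^2\le e^{-F/T}$ and $2F\le T$,
\[
\rho^{2t}\le e\cdot e^{-k/T},\qquad\rho^{2(t-t')}\le e\cdot e^{-(k-r)/T}.
\]
Squaring $3GB_t$ now gives \eqref{pathwise} with the constant $4608e\,(nG/\beta)^2\le\Gamma/e$.

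Finally, suppose there is a fault, and let $r\le k+2F$ be the last round with one. If $r\ge k$, the right side of \eqref{pathwise} is at least $\Gamma\ge G^2$. Otherwise, apply the fault-free bound to the run that starts in round $r+1$. Its first term is $(\Gamma/e)e^{-(k-r-1)/T}\le\Gamma e^{-(k-r)/T}\chi_r$, and \eqref{pathwise} follows. \qed

\subsection{Proof of the First Inequality in Theorem~\ref{thm:sharp}}\label{app:sharp}

Fix $\epsilon\in(0,1/10)$. Let $D':=D((q-1)\sigma)$, $D_q:=(1-1/q)D'$ and $\psi:=\psi_{(q-1)\sigma}$. We choose a block length $N$ that is large but independent of $\tau$, and then let $\tau\to\infty$.

\subsubsection*{Labels and packets}
Let $r_0:=\sqrt{\delta/8}$, and fix a finite $r_0/(3\kappa)$-net of the unit ball. On this ball $\|\nabla f_j\|\le3L$. The \emph{label} of agent $j$ lists its gradients at the net points, rounded to a fixed grid with error at most $\mu r_0/3$. Labels thus come from a fixed finite set. Given $n$ labels, the \emph{coarse estimate} is a net point $\tilde x$ at which the average rounded gradient has the smallest norm. If all labels are true, then $\|\nabla f(\tilde x)\|\le Lr_0/(3\kappa)+2\mu r_0/3=\mu r_0$, so $\|\tilde x-x^*\|\le r_0$.

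By Menger's theorem, we can fix $\lambda$ link-disjoint simple paths from $j$ to $i$ for each pair $j\ne i$. A \emph{packet} on a link has one slot for each of these paths through the link, holding a label or a blank. It also has one extra bit. The number of possible packets is bounded by a constant $W$ that does not depend on $N$ or $\tau$. Encode them by Lemma~\ref{lem:code}, with length $N$ and an alphabet of $q$ equally spaced points from $-1$ to $1$.

Each agent has a counter modulo $N$ and \emph{ticks} when it wraps. We number its ticks $t=0,1,\dots$. At each tick it reads its incoming links and forms new packets, which it sends during the next $N$ rounds.

\subsubsection*{Reading a link}
For a window $y$ of $N$ consecutive receptions, a codeword $c$ and a pattern $b\ne c$, define
\[
\Psi(y;c,b):=\sum_{l:\,b_l\ne c_l}\psi(Z_l),\qquad Z_l:=\frac{2y_l-c_l-b_l}{c_l-b_l},\qquad\theta:=(1-2\epsilon)D_qN .
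\]
The conditional variance of $Z_l$ is at most $(q-1)^2\sigma^2$. Its conditional mean is $1$ if $c_l$ was sent and $-1$ if $b_l$ was sent.

The window \emph{passes for $c$} if $\Psi(y;c,b)\ge\theta$ for every pattern $b\ne c$. It is \emph{accepted} if it passes for some codeword and no window ending in the previous $N-1$ rounds passes for any. Accepted windows on a link are therefore disjoint. The \emph{reading} at a tick is the codeword of the accepted window that ended in the last $N$ rounds, with ties broken in a fixed order. If there is no such window, the reading is an erasure. A reading is a function of the last $3N$ receptions.

From tick $4$ on, these receptions come from properly formed packets. Exactly one packet ended in the last $N$ rounds. At tick $t$ it is the sender's packet $t-1$ or $t-2$, with a lag that is constant on each link. Call a reading \emph{correct} if it equals this packet, and \emph{false} if it is neither correct nor an erasure. In a false reading $c$, the symbols sent in the accepted window form a pattern $b\ne c$ with $\Psi(y;c,b)\ge\theta$. We need two estimates.

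\smallskip
(i) \emph{Fix $B$ windows, disjoint whenever they lie on the same link, and for each a codeword $c$ and a pattern $b\ne c$. Given the earlier history, the probability that in every window $b$ is sent and $\Psi(y;c,b)\ge\theta$ is at most $e^{-\theta B}$.}

Indeed, give each position with $b_l\ne c_l$ the factor $e^{\psi(Z_l)}1_{\{b_l\text{ is sent}\}}$. By Lemma~\ref{lem:test}, a factor belonging to round $k$ has conditional mean at most $1$ given $\cF_k$. Factors of the same round lie on different links and are conditionally independent. So the product of all factors has mean at most $1$, and Markov's inequality applies.

\smallskip
(ii) \emph{Given the history up to the receiver's tick $t-3$, a reading at tick $t\ge4$ fails to be correct with probability at most $\pi_N$, where $\pi_N\to0$ as $N\to\infty$.}

Indeed, the reading is correct if the true window passes for the true codeword and nothing else passes in the last $2N$ rounds. By (i), something else passes with probability at most $2N^2W^3e^{-\theta}$. Now fix $c$ and $b\ne c$. When $c_l$ is sent, the variable $V_l:=\psi(Z_l)-D'$ is bounded below, has nonnegative conditional mean, and has bounded conditional second moment. Hence, for $u\in(0,1]$, the factor $e^{-uV_l}1_{\{c_l\text{ is sent}\}}$ has conditional mean at most $e^{C_0u^2}$, where $C_0$ depends only on $(q-1)\sigma$. By Lemma~\ref{lem:code}, $\Psi<\theta$ forces $\sum V_l<-\epsilon D_qN$. The probability that $c$ is sent and this happens is at most $\exp(-u\epsilon D_qN+C_0u^2N)$, which decays exponentially in $N$ for a small fixed $u$. There are at most $NW^3$ pairs $(c,b)$, so (ii) follows.

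\smallskip
Fix $N$ so large that Lemma~\ref{lem:code} applies and
\begin{equation}\label{N}
\pi_N\le\min\Big\{\frac{\epsilon\delta}{18n^2},\ (2e)^{-21}\Big\},\qquad n+\ln(N^2W^3)\le\epsilon D_qN .
\end{equation}

\subsubsection*{Spreading the labels}
On each path, the source writes its own label into the path's slot at every tick. Each intermediate agent copies the slot from its current reading of the preceding link, and writes a blank after an erasure. Let $H:=\lfloor(1-\epsilon)\tau/N\rfloor$. For each $j\ne i$, agent $i$ stores a label for $j$, together with the $\lambda H$ slot values delivered by the paths from $j$ at its last $H$ ticks. If at least $(1-\epsilon)\lambda H$ of them equal the same label, it \emph{adopts} that label. Otherwise it keeps the stored one.

Consider a tick $t\ge t_0:=H+2n+4$. For large $\tau$, every agent has performed tick $t_0$ before round $\tau$. Each of the $\lambda H$ values has passed through fewer than $n$ readings. These readings are distinct for distinct values, since the paths are link-disjoint and the lags are constant. A value is the true label if all its readings are correct. By (ii) and Markov's inequality,
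\begin{equation}\label{adopt}
\bP(\text{the true label is not adopted at tick }t)\le\frac{n\pi_N}\epsilon\le\frac\delta{18n}.
\end{equation}

A value is a wrong label only if one of its readings is false. Adopting a wrong label therefore requires $B:=\lceil(1-\epsilon)\lambda H\rceil$ false readings among at most $n\lambda H$ given ones. There are at most $2^{n\lambda H}$ ways to choose them. For each of them there are at most $N^2W^3$ choices of window, codeword and pattern. By (i) and \eqref{N},
\begin{equation}\label{false}
\bP(\text{a wrong label is adopted at tick }t)\le2^{n\lambda H}(N^2W^3)^{\lambda H}e^{-\theta B}\le e^{-(1-4\epsilon)\lambda D_qNH}=:P_\tau .
\end{equation}

Let $\varrho_k$ be the probability that the label stored by $i$ for $j$ is wrong at the start of round $k\ge2\tau$. If it is wrong, then either a wrong label was adopted in the last $\tau$ rounds, or the label was wrong $\tau$ rounds ago and none has been adopted since. Apply \eqref{false} to the first case, and apply \eqref{adopt} to the run that starts in round $k-\tau$ in the second. This gives $\varrho_k\le\tau P_\tau+\varrho_{k-\tau}/2$. Hence
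\begin{equation}\label{labels}
\limsup_{k\to\infty}\varrho_k\le2\tau P_\tau .
\end{equation}

\subsubsection*{Refining the estimate}
The agents also run Algorithm~1 with $m:=\lceil\lambda D_q\tau\rceil$, one of its rounds per tick. The extra bit of a packet carries the sign of the symbol to be sent. At each tick, before forming its packets, an agent performs steps 2 and 3 with the bits just read, using $0$ after an erasure. This is Algorithm~1 over links with a constant delay of zero or one round, so Lemma~\ref{lem:pathwise} applies. Denote its output by $x_i'$.

After $3F$ simulated rounds, consider a window of $F$ simulated receptions. Incorrect readings cause a noise of size at most $2$. Correct readings cause no noise, except for a noise of size at most $1$ at the $d$ fractional symbols. A fault on a link thus requires at least $F/7$ incorrect readings among $F$ consecutive ones. At least $F/21$ of these are pairwise three or more ticks apart. By (ii) and \eqref{N}, this has probability at most $2^F\pi_N^{F/21}\le e^{-F}\le e^{-m}$. Taking expectations in \eqref{pathwise},
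\begin{equation}\label{fine}
\limsup_{k\to\infty}\bE\|x'_{i,k}-x^*\|^2\le6T_m\Gamma\,(2n^2e^{-m}+4^{-m})=\mathcal O(\tau)\,e^{-\lambda D_q\tau}.
\end{equation}

\subsubsection*{The output}
Agent $i$ computes the coarse estimate $\tilde x_i$ from its own label and its stored labels. It outputs the projection of $x_i'$ onto the ball of radius $r_0$ about $\tilde x_i$. The error is always at most $3$. If all its labels are true, this ball contains $x^*$, and the error is at most $\min\{2r_0,\|x_i'-x^*\|\}$.

For $k\ge\tau$, apply \eqref{adopt} to the last tick before round $k$. This gives
\[
\bE\|x_{i,k}-x^*\|^2\le4r_0^2+9n\cdot\frac\delta{18n}=\delta,
\]
so the method settles in $\tau$ rounds. By \eqref{labels} and \eqref{fine}, its floor is at most $18n\tau P_\tau+\mathcal O(\tau)e^{-\lambda D_q\tau}$. Since $NH\ge(1-\epsilon)\tau-N$,
\[
\liminf_{\tau\to\infty}\frac{\ln(1/J^*(\tau))}\tau\ge(1-5\epsilon)\lambda D_q .
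\]
Letting $\epsilon\to0$ completes the proof. \qed

\end{document}
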